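# A Ramp Too Far: What Lanczos Correlators Determine About the Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tridiagonalization turns an $N\times N$ random matrix into a chain with random Lanczos coefficients. Numerical work has suggested that their mean and covariance suffice to reproduce the spectral form factor at all times. We ask how much of the ramp is forced by the correlators of order at most $k$. We compare the Gaussian $\beta$-ensembles, $\beta\ge1$, with all tridiagonal ensembles that share these correlators and the law of each single coefficient. For $k\le3$ we construct one such ensemble whose connected form factor, averaged over $[T,2T]$, is at least of order $\min(T^2,N)/\log N$ whenever $(\log N)^C\le T\le N/(\log N)^C$. For each fixed $k\ge4$ we bound the possible deviation at times up to $N^{2/3}$, and construct examples that locate the first possible failure of the ramp. For the GUE this occurs at time $N^{\gamma_k+o(1)}$, where $\gamma_k=2/5,\,1/2,\,6/11$ for $k=4,6,8$, and $\gamma_k=4/7$ for every $k\ge10$.

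## 1. Introduction

A statistical description of a complex system keeps a few numbers and discards the rest. To learn what the retained numbers imply, one has to examine every system that shares them. A single convenient model may succeed because of properties that were never put on the list.

The Lanczos description of random matrices raises this issue. Dumitriu and Edelman [3] found the exact law of the tridiagonal form of the Gaussian ensembles, and Krishnapur, Rider and Virág [4] treated convex polynomial potentials. Balasubramanian, Magan and Wu [1] derived large-$N$ formulae for the mean and covariance of the Lanczos coefficients for more general potentials. They then sampled Gaussian coefficients with those statistics and recovered the spectral form factor numerically at all times. In [2] they argued that the mean and covariance carry the information needed for late-time dynamics.

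Here we determine how far such a program can be taken, even if higher correlators are added. We use the Gaussian ensembles, where every correlator is known exactly. Suppose a tridiagonal ensemble has the GUE law for each single coefficient and the GUE correlators through a fixed order $k$. We show that the first time at which its connected form factor can depart from the ramp is $N^{\gamma_k+o(1)}$, with

| $k$ | $2,3$ | $4,5$ | $6,7$ | $8,9$ | $\ge10$ |
|---|---|---|---|---|---|
| $\gamma_k$ | $0$ | $2/5$ | $1/2$ | $6/11$ | $4/7$ |

The ramp itself lasts until a time of order $N$. No fixed number of correlators guarantees all of it, and those beyond the tenth do not improve the exponent. For $k\le3$ the failure survives time averaging. For $k\ge4$ it does not, at times below $N^{2/3-\epsilon}$.

Later work has related the mean Lanczos coefficients to orthogonal polynomials [5]. The GUE form factor is known exactly [6, 7], and Cipolloni, Erdős and Schröder [8] proved its universality for Wigner matrices at times $t\ll N^{5/11}$. Their matrices have independent entries, whereas dependence is our subject. We know of no earlier bound in either direction for the present problem.

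Two of our ideas come from the theory of bounded independence: approximating an observable by a polynomial, and hiding correlations in parities [9, 10]. Taylor expansions of traces with Schatten-norm remainders are also classical [11]. We use a version weighted in the manner of Birman and Schwinger.

Section 2 reviews the model and poses the problem. Section 3 sets up an expansion around the mean chain, whose estimates are proved in the appendix. Section 4 treats $k\le3$. Sections 5 and 6 give the upper bound and the matching examples for $k\ge4$. Section 7 discusses the scope of the results.

## 2. Aspects of the tridiagonal Gaussian ensembles

Fix $\beta\ge1$. We label sites $n=0,\dots,N-1$ from the far end of the Krylov chain, reversing the order of [1], and write $H_{nn}=a_n$ and $H_{n-1,n}=H_{n,n-1}=b_n$. Under the Gaussian ensemble $P$ the coefficients are independent [3], with

$$a_n\sim \mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{2}{\beta N},\qquad b_n\sim\frac{\chi_{\beta n}}{\sqrt{\beta N}}.$$

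Throughout, $N$ is large and $\ell=\log N$. Constants $c,C>0$ may depend on $\beta$, $k$ and other fixed exponents. We write $X\prec Y$ for $X\le\ell^CY$.

Let $H_0$ be the chain with $a_n=0$ and $b_n=\sqrt{n/N}$. Put $W=H-H_0$, and call its $2N-1$ coefficients $w_\mu$. Their densities are uniformly log-concave, which gives the standard concentration and Poincaré inequalities

$$P(|w_\mu|>x)\le Ce^{-cNx^2},\qquad \operatorname{Var}_P f\le \frac CN\,\mathbb E_P|\nabla f|^2. \tag{1}$$

Since $\mathbb E b_n^2=n/N$ and $\operatorname{Var}b_n\le C/N$, we have $|\mathbb Eb_n-\sqrt{n/N}|\le C/\sqrt{nN}$. Therefore

$$\sum_\mu(\mathbb E_P w_\mu)^2\le C\ell/N. \tag{2}$$

For any ensemble $Q$, the connected form factor is

$$F_Q(t)=\mathbb E_Q|Z(t)-\mathbb E_QZ(t)|^2,\qquad Z(t)=\operatorname{Tr}e^{-itH}.$$

The averaged infinite-temperature form factor of [1] equals $(F_Q+|\mathbb E_QZ|^2)/N^2$. For the GUE, $\beta=2$, the Brézin–Hikami identity [6, 7] expresses $F_P$ through Laguerre polynomials:

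$$F_P(t)=\int_0^{t^2/N}\sum_{n<N}L_n(x)^2e^{-x}\,dx .$$

This is of order $t$ for $1\le t\le N$, which is the ramp, and tends to the plateau value $N$. We use these facts only to interpret the theorems.

**Definition.** The class $\mathcal C_k$ consists of the laws $Q$ of $(a,b)$ under which each single coefficient has the same law as under $P$, and each polynomial of total degree at most $k$ has the same mean as under $P$.

The tail bound in (1) holds throughout $\mathcal C_k$, so all these ensembles have the semicircle as their limiting density of states. We ask how far $F_Q$ can be from $F_P$.

## 3. Expanding around the mean chain

Let $\eta=\operatorname{Im}z\in(0,1]$ and $G=(z-H_0)^{-1}$. Closing the contour downward gives, for $t>0$,

$$Z(t)-\operatorname{Tr}e^{-itH_0}=\frac{i}{2\pi}\int_{\mathbb R+i\eta}e^{-itz}\big[\operatorname{Tr}(z-H)^{-1}-\operatorname{Tr}G\big]\,dz. \tag{3}$$

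The term of degree $r\ge1$ in the Taylor expansion of the bracket is

$$Y_r(W)=\operatorname{Tr}G(WG)^r=-\frac1r\,\partial_z\operatorname{Tr}(GW)^r. \tag{4}$$

The series need not converge at the times we study. To control its truncations, define

$$A=|G|^{1/2},\qquad K=AWA,\qquad \rho_m(K)=\sum_\alpha\min(s_\alpha^m,s_\alpha^{m+1}),$$

where the $s_\alpha$ are the singular values of $K$. We write $\|K\|_p^p=\sum_\alpha s_\alpha^p$, and $\|\cdot\|$ for the operator norm.

**Lemma 1.** For every Hermitian $W$ and every $m\ge1$,

$$\Big|\operatorname{Tr}(z-H_0-W)^{-1}-\operatorname{Tr}G-\sum_{r=1}^mY_r(W)\Big|\le C_m\,\eta^{-1}\rho_m(K).$$

Call $z$ *admissible* if $\eta\ge N^{-2/3}$, or if $\eta\ge1/N$ and $|\operatorname{Re}z|\le5/4$.

**Lemma 2.** If $\eta\ge1/N$, then $\operatorname{Tr}|G|^2\le CN/\eta$. If $z$ is admissible, then

$$D_n(z):=\langle e_n,|G|e_n\rangle\le C\ell\,\big(|z^2-4n/N|+1/N\big)^{-1/2}.$$

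The strength of the noise at energies of size $B$ is measured by the coupling

$$g(B)=(N^2\eta^3B)^{-1/4}.$$

**Lemma 3.** Let $z$ be admissible and $p\ge2$. Let $W'$ be obtained from $W$ by setting a deterministic set of coefficients, possibly empty, to zero. Then

$$\mathbb E_P\|AW'A\|_p^p\prec g(|z|)^{p-2}.$$

If $W'$ is supported on the sites $n\ge NB^2/2$, where $NB^2\ge4$, then $g(|z|)$ may be replaced by $g(\max(|z|,B))$.

Far from the spectrum a cruder bound suffices. For $|z|\ge4$ we have $\|K\|_p^p\le C|z|^{-p}\sum_\mu|w_\mu|^p$. Under any law with the correct single-coefficient marginals, it follows that

$$\big(\mathbb E\|K\|_p^{2p}\big)^{1/2}\le C|z|^{-p}N^{1-p/2}. \tag{5}$$

## 4. Two- and three-point functions: overshooting the ramp

**Theorem 1.** For every large $N$ there is a $Q\in\mathcal C_3$ such that

$$\frac1T\int_T^{2T}F_Q(t)\,dt\ \ge\ \frac{c\,\min(T^2,N)}{\log N}\qquad\text{for all }\ \ell^{C}\le T\le N\ell^{-C}.$$

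This ensemble comes within a logarithm of the plateau height by the time $\sqrt N$, although its mean and covariance are exact. The mechanism is that of a Peierls gap: we move part of the noise into a few waves, each resonant with a randomly chosen energy.

### 4.1 The construction

First fix one $T$ in the stated range. Let $S=\{n:N/2\le n\le3N/4\}$. For $E\in[1/2,1]$ define

$$\kappa_l(E)=\arccos\frac{E}{2\sqrt{l/N}},\qquad \theta_n(E)=\sum_{N/3<l\le n}\kappa_l(E).$$

Let $\Omega(E)_{nl}=\cos2(\theta_n(E)-\theta_l(E))$ for $n,l\in S$, with all other entries zero.

Fix a smooth probability density supported in $[1/2,1]$ and positive in its interior. Let $\overline\Omega$ be the average of $\Omega(E)$ against it. The function $(\theta_n-\theta_l)/(n-l)$ has derivative at most $-1/2$ and bounded second and third derivatives. Two integrations by parts give $|\overline\Omega_{nl}|\le C(1+|n-l|)^{-2}$, so $\|\overline\Omega\|\le C$.

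For a small constant $\varepsilon$, put

$$h=\varepsilon\min(T^{-1},N^{-1/2}),\qquad M=\lceil T^2/N\rceil .$$

Then $Mh^2\le2\varepsilon^2/N$, so $\sigma^2I-Mh^2\overline\Omega$ is positive definite. Let $y$ be a centered Gaussian vector with this covariance. Independently, draw $E_1,\dots,E_M$ from the chosen density, standard Gaussians $\xi_r,\xi_r'$, and the $b_n$ as under $P$. Set

$$a=y+\sum_{r=1}^Mu^{(r)},\qquad u^{(r)}_n=h\big[\xi_r\cos2\theta_n(E_r)+\xi'_r\sin2\theta_n(E_r)\big]\mathbf 1_{n\in S}.$$

Call this law $Q_T$. Given the energies, $a$ is a centered Gaussian vector with covariance

$$\sigma^2I+h^2\sum_r\big(\Omega(E_r)-\overline\Omega\big).$$

Every diagonal entry equals $\sigma^2$, so each $a_n$ has the correct law. The average covariance is $\sigma^2I$, and all moments of $a$ of odd degree vanish. Hence $Q_T\in\mathcal C_3$.

### 4.2 The response to one wave

Take $\eta=1/T$. Let $u=\operatorname{diag}u^{(1)}$, and let $\mathbb E^1$ denote expectation given $E_1$. Define

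$$\Phi(z)=\mathbb E^1\operatorname{Tr}(Gu)^2=h^2\sum_{n,l\in S}G_{nl}^2\,\Omega(E_1)_{nl}.$$

Lemma 2 gives $|\Phi|\le Ch^2NT$ on the whole line $\mathbb R+i\eta$. We claim that for each fixed $R$, uniformly on the part $|z-E_1|\le R/T$ of this line,

$$\Phi(z)=\frac{h^2\,\Gamma}{z-E_1}+o(h^2NT),\qquad \Gamma=\sum_{n\in S}\frac1{2iv_n},\quad v_n=\sqrt{4n/N-E_1^2}. \tag{6}$$

Note that $|\Gamma|$ is of order $N$.

Fix $n\in S$. For $|l-n|\le N/8$, let $f(l)$ be $(iv_n)^{-1}$ times the product of the factors $e^{-i\kappa_{l'}(z)}$ over the bonds $l'$ between $n$ and $l$. Put $f(l)=0$ elsewhere. Then $|f(l)|\le Ce^{-c|l-n|/T}$.

The vector $(z-H_0)f-e_n$ is $O(1/T)$ at $n$, is $O(e^{-cN/T})$ at the two cutoffs, and is $O(|f(l)|/N)$ at every other site $l$. Since $\|G\|\le T$,

$$\|Ge_n-f\|\le CT\big(T^{-1}+\sqrt T/N+e^{-cN/T}\big)=o(\sqrt T).$$

Consequently $\sum_l|G_{nl}^2-f(l)^2|=o(T)$.

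Write $r=|l-n|$ and $\Theta=|\theta_l(E_1)-\theta_n(E_1)|$. The terms with $r>\ell T$ contribute $o(T)$. For the others, we expand $\kappa_{l'}(z)$ about $E_1$, with total phase error $O(r/T^2+r^2/(NT))=o(1)$. This gives

$$f(l)^2\cos2\Theta=-\frac{1+e^{-4i\Theta}}{2v_n^2}\;e^{2i(z-E_1)r/v_n}\,(1+o(1)).$$

The increments $4\kappa_l(E_1)$ of $4\Theta$ lie in $[2,5.5]$ and change by $O(1/N)$ per site. Summation by parts therefore shows that the terms containing $e^{-4i\Theta}$ sum to $o(T)$. The other terms form two geometric series, with total

$$\frac{1}{2iv_n(z-E_1)}+o(T).$$

This holds when $n$ is at least $\ell T$ from the ends of $S$. The remaining $n$ contribute $O(h^2\ell T^2)=o(h^2NT)$ to $\Phi$. This proves (6).

### 4.3 From the response to the form factor

Choose a nonzero smooth $\psi\ge0$ supported in $(1,4/3)$, and put

$$\Psi_E(x)=\frac1T\int\psi(t/T)\,e^{-it(x-E)}dt,\qquad X_E=\operatorname{Tr}\Psi_E(H).$$

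Plancherel's theorem gives

$$\frac1T\int_T^{4T/3}F_{Q_T}(t)\,dt\ge cT\int\operatorname{Var}X_E\,dE. \tag{7}$$

Formula (3) holds with $\Psi_E(z)$ in place of $e^{-itz}$. On the contour, $\Psi_E$ and $\Psi_E'/T$ decay faster than any power of $1+T|z-E|$.

Fix $E\in[0.6,0.9]$ and suppose $|E_1-E|\le c/T$, with $c$ small enough that $|\Psi_E'(E_1)|\ge cT$. Write $W=u+W'$ and correspondingly $K=K_u+K'$. We expand $\mathbb E^1X_E$ by Lemma 1 with $m=2$, and $\mathbb EX_E$ with $m=1$.

The matrix $u$ is conditionally centered, and $W'$ is independent of $(E_1,u)$. So the linear terms agree, and

$$\mathbb E^1Y_2(W)=-\tfrac12\Phi'+\mathbb EY_2(W'),\qquad |Y_2(W')|\le T\|K'\|_2^2 .$$

Weyl's inequality $s_{2\alpha-1}(K)\le s_\alpha(K_u)+s_\alpha(K')$ gives

$$\rho_2(K)\le C\big(\|K_u\|_3^3+\|K'\|_2^2\big).$$

By Hölder's inequality and Lemma 2, $\mathbb E^1\|K_u\|_3^3\le Ch^3\operatorname{Tr}|G|^3\le Ch^3NT^2$.

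We also have $\mathbb E\|K'\|_2^2\le\mathbb E\|K\|_2^2=\mathbb E_P\|K\|_2^2$. This is $\prec1$ for $|\operatorname{Re}z|\le5/4$, by Lemma 3. Elsewhere it is at most $CT^2$, which the decay of $\Psi_E$ absorbs. Integrating by parts once, we obtain

$$\mathbb E^1X_E-\mathbb EX_E=\frac{i}{4\pi}\int\Psi_E'(z)\Phi(z)\,dz+O(h^3NT^2)+O(\ell^{C_0}),$$

with $C_0$ fixed by Lemma 3.

By (6), dominated convergence and the residue theorem, the first term equals $\frac12h^2\Gamma\,\Psi_E'(E_1)+o(h^2NT)$. Its modulus is at least $ch^2NT$, with $c$ independent of $\varepsilon$. The second term is $O(\varepsilon h^2NT)$, so we fix $\varepsilon$ small. Since $h^2NT=\varepsilon^2\min(T,N/T)$, the third term is negligible once the constant $C$ in the theorem exceeds $C_0$.

The condition on $E_1$ has probability at least $c/T$. The variables $\mathbb E[X_E|E_r]-\mathbb EX_E$ are orthogonal projections of $X_E$ onto mutually orthogonal subspaces. Hence

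$$\operatorname{Var}X_E\ge\frac{cM}{T}(h^2NT)^2\ge\frac cT\min(T^2,N).$$

Thus the left side of (7) is at least $c\min(T^2,N)$.

Finally, let $Q$ be the uniform mixture of the $Q_T$ over the $O(\ell)$ powers of $3/2$ in the allowed range. The class $\mathcal C_3$ is convex, and the variance of a mixture is at least the average of the variances. After increasing $C$, every window $[T',2T']$ in the theorem contains one of the windows $[T,4T/3]$. This proves Theorem 1. ∎

## 5. What higher correlators determine

For a fixed $k\ge4$, define

$$m=\min(\lfloor k/2\rfloor,5),\qquad \Delta_k(t)=t\Big(\frac{t^{3/2}}N\Big)^{(m-1)/2},\qquad \gamma_k=\frac{2m-2}{3m-1}.$$

The equation $\Delta_k(t)^2=t$ holds at $t=N^{\gamma_k}$.

**Theorem 2.** Uniformly over $Q\in\mathcal C_k$ and $1\le t,T\le N^{2/3}$,

$$\Big|\sqrt{F_Q(t)}-\sqrt{F_P(t)}\Big|\prec\Delta_k(t), \tag{8}$$

$$\frac1T\int_T^{2T}\Big(\sqrt{F_Q(s)}-\sqrt{F_P(s)}\Big)^2ds\prec T\cdot\frac{T^{3/2}}N. \tag{9}$$

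**Proof.** Take $\eta=1/t$. By (3) and Lemma 1, $Z(t)$ is a polynomial of degree at most $m$ in the coefficients plus a remainder $\mathcal R(t)$, where

$$|\mathcal R(t)|\le Ct\int\rho_m(K)\,|dz|.$$

The polynomial has the same variance under $P$ and $Q$, because $2m\le k$. Since $P\in\mathcal C_k$, it suffices for (8) to prove $\|\mathcal R(t)\|_{L^2(Q)}\prec\Delta_k(t)$ for all $Q\in\mathcal C_k$.

The difficulty is that $|\mathcal R|^2$ begins at degree $2m+2$, beyond the moments we may use. We recover the missing two degrees from a concentration estimate.

Cover the part $|z|\le4$ of the contour by shells $\Sigma_B=\{B\le|z|<2B\}$, with $B=\eta,2\eta,4\eta,\dots$. Each has length at most $4B$. Write $g=g(B)$ and $R_B=\int_{\Sigma_B}\rho_m(K)$. We claim that

$$\mathbb E_QR_B^2\prec B^2g^{2m-2}. \tag{10}$$

Let $q$ be the even member of $\{m-1,m\}$, let $q'=2m+2-q$, and put

$$X=\int_{\Sigma_B}\operatorname{Tr}K^q,\qquad X'=\int_{\Sigma_B}\operatorname{Tr}K^{q'}.$$

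These are nonnegative polynomials of degrees $q\le m$ and $q'\le2m$. So $\mathbb EX$, $\operatorname{Var}X$ and $\mathbb EX'$ may all be computed under $P$.

*The event $X\le2\mathbb EX$.* Cauchy–Schwarz gives $R_B^2\le XX'$. By Lemma 3, this event contributes at most

$$2\,\mathbb EX\,\mathbb EX'\prec Bg^{q-2}\cdot Bg^{q'-2}=B^2g^{2m-2}.$$

*The event $X>2\mathbb EX$.* Here $X\le2(X-\mathbb EX)$, and always $R_B\le X\,(t\|W\|)^{m-q}$. We may assume $\|W\|\le\ell/\sqrt N$. Indeed, the complement has probability at most $e^{-c\ell^2}$, while $\mathbb E_QR_B^4\le N^C$. The contribution is therefore $\prec(t^2/N)^{m-q}\operatorname{Var}X$, up to an error smaller than any power of $N$.

If $w_\mu$ sits at position $(n,n')$, then

$$|\partial_\mu\operatorname{Tr}K^q|\le2q\,D_{n'}^{1/2}\,\|K^{q-1}Ae_n\|. \tag{11}$$

The spectral theorem gives $\int_{\Sigma_B}D_{n'}\le C\ell$. Also $\sum_n\|K^{q-1}Ae_n\|^2\le t\operatorname{Tr}K^{2q-2}$. Applying Cauchy–Schwarz in $z$, then (1) and Lemma 3, we find

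$$\operatorname{Var}X\prec\frac tN\,Bg^{2q-4}.$$

If $q=m$, use $t/N\le(t/N)\sqrt{Bt}=Bg^2$. If $q=m-1$, use $t^3/N^2=Bg^4$. In both cases the contribution is $\prec B^2g^{2m-2}$, which proves (10).

Summing over the shells, and using (5) for $|z|\ge4$, gives

$$\|\mathcal R(t)\|_{L^2(Q)}\prec\Delta_k(t)\sum_BB^{\,1-(m-1)/4}+tN^{-(m-1)/2}\prec\Delta_k(t).$$

The last step is where $m\le5$ is needed. This proves (8).

For (9), take $\eta=1/T$ and truncate at order two. Repeat the argument at a single $z$, with $X=\operatorname{Tr}K^2$ and $X'=\operatorname{Tr}K^4$. Lemma 2 and the inequality $|z^2-4n/N|\ge\eta|z|$ give $D_n\prec(\eta|z|)^{-1/2}$. Then (11) gives $\operatorname{Var}X\prec g(|z|)^2$, so

$$\mathbb E_Q\rho_2(K)^2\le2\,\mathbb EX\,\mathbb EX'+4\operatorname{Var}X\prec g(|z|)^2=\frac{T^{3/2}}{N|z|^{1/2}}.$$

We use this for $|z|\le4$ and (5) elsewhere. Plancherel's theorem applied to (3) yields

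$$\int_T^{2T}\mathbb E_Q|\mathcal R(s)|^2ds\le CT^2\int\mathbb E_Q\rho_2(K)^2\,|dz|\prec\frac{T^{7/2}}N,$$

which proves (9). ∎

## 6. Examples that saturate the bound

**Theorem 3.** Fix $k\ge4$, and let $N^{\gamma_k}\le t\le N^{2/3}\ell^{-C}$. There is an ensemble $Q$, depending on $t$, under which any $k$ Lanczos coefficients have exactly the same joint law as under $P$, and for which

$$F_Q(t)\ge\ell^{-C}\Delta_k(t)^2.$$

Such a $Q$ belongs to $\mathcal C_k$. For the GUE, Theorems 2 and 3 show that $\sup_{Q\in\mathcal C_k}F_Q(t)$ equals $\Delta_k(t)^2$, up to logarithms, throughout this range. They also show that $F_Q/F_P\to1$ uniformly for $1\le t\le N^{\gamma_k-\epsilon}$. Together with Theorem 1, this proves the table in the introduction.

### 6.1 Hiding a sign in parities

Let $j=\lfloor k/2\rfloor+1\ge3$ and $\eta=1/t$. Put $R=\ell^{4j}$ and $\delta=R^{-2}$. Let $\Lambda\ge R^5$ be a power of $\ell$, to be fixed at the end. Choose

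$$B=\tfrac12\quad(j\le6),\qquad B=\Lambda^4t^3/N^2\quad(j\ge7).$$

Write $g=g(B)$ and $L_0=\sqrt{Bt}$. If the constant in the theorem is large enough, then

$$B\le\tfrac12,\qquad L_0\ge N^{1/7},\qquad g\le\Lambda^{-1},\qquad g^2=\frac{L_0^3}{NB^2}. \tag{12}$$

Pack the sites in $[NB^2,2NB^2]$ into consecutive cells. Each cell consists of $j$ blocks of length $L=\lfloor\delta L_0\rfloor$. For a cell $\nu$ with first site $n_\nu$, set

$$\phi_\nu=\prod_{\text{blocks }I\text{ of }\nu}\operatorname{sgn}\sum_{n\in I}a_n,\qquad \vartheta_\nu=2t\sqrt{n_\nu/N}-\frac{j\pi}4 .$$

Let $\epsilon_\nu\in\{\pm1\}$ be the sign of $\cos\vartheta_\nu$. Define

$$dQ_\pm=\prod_\nu(1\pm\epsilon_\nu\phi_\nu)\,dP,\qquad Q=\tfrac12(Q_++Q_-).$$

Under $P$ the block signs are independent and centered. A product of the $\phi_\nu$ is therefore orthogonal to any function that omits one of its blocks. This has three consequences.

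1. The $Q_\pm$ are probability laws. Any set of coefficients that omits one block from every cell has the same law under $Q_\pm$ as under $P$.
2. Each nonconstant term in $dQ/dP$ contains at least two cells, hence at least $2j>k$ blocks. So any $k$ coefficients have the same joint law under $Q$ as under $P$.
3. For a polynomial $f$ of degree at most $j$, we have $\mathbb E_+f-\mathbb E_-f=2\sum_\nu\epsilon_\nu\mathbb E_P[\phi_\nu f]$. This vanishes if the degree is less than $j$.

Moreover,

$$F_Q(t)\ge\tfrac14\,|\mathbb E_+Z(t)-\mathbb E_-Z(t)|^2. \tag{13}$$

It remains to show that $Z(t)$ detects the hidden sign.

### 6.2 The signal from one cell

Fix a cell and put $b=\sqrt{n_\nu/N}$. We claim that, uniformly over cells and over sites $n_1,\dots,n_j$ in the cell,

$$\int_{\mathbb R+i\eta}e^{-itz}G_{n_1n_2}\cdots G_{n_jn_1}\,dz=\frac{c_j}{t}\Big(\frac tb\Big)^{j/2}\big[\cos\vartheta_\nu+o(1)\big], \tag{14}$$

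where $c_j$ is a nonzero complex constant.

Let $s=\sqrt{z^2-4b^2}$, with $s\sim z$ at infinity. The Laplace transform of the Bessel function gives

$$\int_{\mathbb R+i\eta} e^{-itz}s^{-j}dz=\frac{2\pi^{3/2}\,i^{-j}}{\Gamma(j/2)}\Big(\frac t{4b}\Big)^{(j-1)/2}J_{(j-1)/2}(2bt).$$

Since $bt\to\infty$, this has the form of the right side of (14). We must show that replacing the product by $s^{-j}$ costs $o(t^{-1}(t/b)^{j/2})$.

Let $d$ be the distance from $z$ to $\{\pm2b\}$, so that $|s|^2\ge2bd\ge2b/t$. Across the cell, $4n/N$ changes by $O(\delta g^2B/t)=o(b/t)$. Lemma 2 then gives, for $n,n'$ in the cell,

$$|G_{nn'}|\le\sqrt{D_nD_{n'}}\le C\ell\,(bd)^{-1/2}.$$

The region $d>R/t$ therefore contributes $O(\ell^jR^{1-j/2})\,t^{-1}(t/b)^{j/2}$ to either integral. This is negligible because $j\ge3$.

Now let $d\le R/t$. Write $z=b(\zeta+\zeta^{-1})$ with $|\zeta|<1$. The identity $z\mp2b=b(\zeta\mp1)^2/\zeta$ shows that $\zeta$ is within $\sqrt R/L_0$ of $1$ or $-1$. The identity $\eta=b\,|\operatorname{Im}\zeta|\,(|\zeta|^{-2}-1)$ then gives

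$$1-|\zeta|\ge\frac{c}{\sqrt R\,L_0}.$$

Let $H_b$ be the chain on $\mathbb Z$ with constant hopping $b$, and extend $H_0$ to $\mathbb Z$ by zero. The vector $f(l)=\zeta^{|l-n'|}/s$ solves $(z-H_b)f=e_{n'}$. Hence

$$f(n)-G_{nn'}=\langle e_n,G(H_b-H_0)f\rangle .$$

The entries of $H_b-H_0$ at site $l$ are at most $C(|l-n_\nu|+1)/(NB)$. This holds for all $l\in\mathbb Z$, because $NB^2\le n_\nu\le N/2$. It follows that

$$\|(H_b-H_0)f\|\le\frac{C(\sqrt RL_0)^{3/2}}{NB|s|},\qquad \|G^*e_n\|^2\le tD_n\le\frac{C\ell L_0^3}{B^2}.$$

By (12), $|f(n)-G_{nn'}|\le Rg^2/|s|$.

The total exponent of $\zeta$ around the cycle $n_1,\dots,n_j$ is even and is $O(\delta L_0)$. So the product in (14) equals $s^{-j}[1+O(\delta\sqrt R+Rg^2)]$. The region $d\le R/t$ has length $O(R/t)$, and $R(\delta\sqrt R+Rg^2)\to0$. This proves (14).

By (4) and an integration by parts, the term of degree $j$ in (3) is

$$Z_j=\frac t{2\pi j}\int e^{-itz}\operatorname{Tr}(GW)^j\,dz .$$

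A monomial of $Z_j$ correlates with $\phi_\nu$ only if it contains one $a_n$ from each block of $\nu$. There are $j!\,L^j$ such ordered choices. For a site $n$ in a block $I$,

$$\mathbb E\Big[a_n\operatorname{sgn}\sum_{l\in I}a_l\Big]=\sigma\sqrt{\frac{2}{\pi L}}.$$

Combining this with (14) gives

$$\mathbb E_P[\phi_\nu Z_j]=c_j'\Big(\frac{Lt}{Nb}\Big)^{j/2}\big[\cos\vartheta_\nu+o(1)\big],\qquad c_j'\ne0 .$$

By (12), $Lt/(Nb)$ is of order $\delta g^2$, and the number of cells is of order $Bt/(\delta g^2)$. Consecutive phases $\vartheta_\nu$ differ by an amount of order $\delta g^2\to0$, and they sweep a range of order $Bt\to\infty$. So the average of $|\cos\vartheta_\nu|$ is bounded below, and

$$|\mathbb E_+Z_j-\mathbb E_-Z_j|\ge c\,\delta^{j/2}\,Bt\,g^{j-2}. \tag{15}$$

### 6.3 The remainder

The coupling may be large near the end of the chain, so we first remove the noise there. Split $W=W^<+W^>$, where $W^<$ holds the coefficients that touch a site $n<NB^2/2$. Then

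$$\mathcal D:=Z(t)-\operatorname{Tr}e^{-it(H_0+W^>)}=-it\int_0^1\operatorname{Tr}\big(W^<e^{-it(H-xW^<)}\big)\,dx .$$

Let $\widetilde{\mathcal D}$ be the same quantity for the chain truncated to the sites $n<NB^2$. It has the same mean under $Q_+$ and $Q_-$.

Outside an event of probability $CNe^{-cNB^2}$, all $|w_\mu|\le B$, and the truncated matrices have norm at most $5B$. The amplitude to travel from the support of $W^<$ to the cut within time $t$ is then at most

$$\sum_{r\ge NB^2/3}\frac{(5Bt)^r}{r!}\le e^{-cNB^2},$$

since $Bt=L_0^2$ and $NB^2\ge L_0^3$. Duhamel's formula and the bounds $|\mathcal D|,|\widetilde{\mathcal D}|\le2N$ give

$$\mathbb E_\pm|\mathcal D-\widetilde{\mathcal D}|\le N^Ce^{-cN^{3/7}}.$$

So in (13) we may replace $W$ by $W^>$.

Apply Lemma 1 to $W^>$ at order $j$. The terms of degree below $j$ cancel in (13). The term of degree $j$ still obeys (15), since $W^>$ contains every cell.

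To bound the remainder, split $W^>$ into the diagonal entries in the first block of each cell and everything else. Under $Q_\pm$, each part separately has the same law as under $P$. Lemma 3, the triangle inequality and (5) bound the mean modulus of the remainder by

$$\ell^{C_1}\,t\int_{|z|\le4}g(\max(|z|,B))^{j-1}|dz|+CtN^{(1-j)/2}\ \le\ C\ell^{C_1}Bt\,g^{j-1}.$$

The last inequality is immediate for $B=1/2$. For $j\ge7$ it holds because the integrand decays as $|z|^{-(j-1)/4}$ beyond $|z|=B$, with $(j-1)/4>1$.

The exponent $C_1$ does not depend on $\Lambda$. Since $g\le1/\Lambda$, we can choose $\Lambda$ so that the remainder is negligible beside (15). Thus

$$|\mathbb E_+Z(t)-\mathbb E_-Z(t)|\ge\ell^{-C}Bt\,g^{j-2}.$$

For $j\le6$, the quantity $Btg^{j-2}$ is a constant multiple of $\Delta_k(t)$. For $j\ge7$ it equals $\Lambda^{6-j}t^4/N^2=\Lambda^{6-j}\Delta_k(t)$. Theorem 3 now follows from (13). ∎

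## 7. Discussion

We have found, up to logarithms, the first time at which the Lanczos correlators of a given order cease to force the GUE ramp. The exponents have a simple interpretation. A particle at a turning point with hopping $B$ explores about $\sqrt{Bt}$ sites in time $t$, and feels their noise with strength $g(B)$. Correlators through order $k$ cannot prevent the effects of order $j=\lfloor k/2\rfloor+1$ from adding coherently over all $Bt/g^2$ such stretches.

The total, $Bt\,g(B)^{j-2}$, scales as $B^{(6-j)/4}$. For $j>6$ it is therefore largest near the end of the chain, where $g$ is of order one and higher orders cost no power of $N$. This is why the exponent stops at $4/7$.

Our results are consistent with the numerical findings of [1, 2]. Sampling Gaussian coefficients fixes all higher cumulants as well as the mean and covariance. Theorem 1 shows that some additional input of this kind is necessary.

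Several questions remain open. We treated only the quadratic potential and fixed $k$. For $k\ge4$ we have not determined the worst case at times beyond $N^{2/3}$, with or without time averaging. Finally, our ensembles are laws for a Hamiltonian together with an initial state, as are the surrogate chains of [1]. Requiring the state to be Haar random and independent of the Hamiltonian is a further constraint, which might extend the range of times that the correlators control.

## Appendix A. Estimates for the mean chain

**Proof of Lemma 1.** Write $G=AUA$, with $U$ unitary and commuting with $A$. Then $Y_r(W)=\operatorname{Tr}A^2U(KU)^r$ and $\|A^2\|\le1/\eta$. Split the Hermitian matrix $K$ spectrally as $K_1+K_2$, where $K_1$ carries the eigenvalues of modulus at most $1/2$. Let $W_1=A^{-1}K_1A^{-1}$, which is Hermitian. There are three errors to bound.

- The series for $W_1$ converges, and its tail beyond order $m$ is at most $2\eta^{-1}\|K_1\|_{m+1}^{m+1}$.
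- The resolvents of $H_0+W$ and $H_0+W_1$ differ by a matrix of norm at most $2/\eta$ and rank at most $\operatorname{rank}K_2$. Their traces differ by at most $2\eta^{-1}\operatorname{rank}K_2$.
- For $r\le m$, the difference $Y_r(W)-Y_r(W_1)$ is a sum of $2^r-1$ traces. Each contains $q$ factors of $K_2$ for some $1\le q\le m$, and is at most $\eta^{-1}\|K_2\|_q^q$ by Hölder's inequality.

For $s>1/2$ and $0\le q\le m$ we have $s^q\le2^{m+1}\min(s^m,s^{m+1})$. So each error is at most $C_m\eta^{-1}\rho_m(K)$. ∎

**Proof of Lemma 2.** Let $\varphi_n$ be the normalized Hermite functions. Let $x_\alpha$ be the zeros of $\varphi_N$, and put $\lambda_\alpha=1/\sum_{n<N}\varphi_n(x_\alpha)^2$. By the three-term recurrence, $H_0$ has eigenvalues $E_\alpha=\sqrt{2/N}\,x_\alpha\in[-2,2]$ and unit eigenvectors with components $\sqrt{\lambda_\alpha}\,\varphi_n(x_\alpha)$. We use two classical estimates.

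- For all $n\ge0$ and real $x$, $\varphi_n(x)^2\le C\big(|x^2-2n|+(n+1)^{1/3}\big)^{-1/2}$ [12].
- The weight $\lambda_\alpha$ and the gaps between $x_\alpha$ and its neighbours are comparable to $(2N-x_\alpha^2+N^{1/3})^{-1/2}$ [13]. The lower bound on a single gap also follows from Sturm comparison.

All gaps between the $E_\alpha$ are thus at least $c/N$, which gives the bound on $\operatorname{Tr}|G|^2$.

Let $I_\alpha$ be a gap adjacent to $E_\alpha$. Its length is $O(N^{-2/3})$, and is $O(1/N)$ when $|E_\alpha|\le3/2$. The two estimates give

$$\lambda_\alpha\varphi_n(x_\alpha)^2\le C|I_\alpha|\,\omega_n(E_\alpha),\qquad \omega_n(x)=\Big(|x^2-4n/N|+\frac{(n+1)^{1/3}}N\Big)^{-1/2}.$$

Because $N^{-2/3}(|x|+N^{-2/3})\le C\omega_n(x)^{-2}$, the function $\omega_n$ varies by a bounded factor on each $I_\alpha$. For admissible $z$, so does $|z-x|$. Therefore

$$D_n(z)\le C\int_{-2}^2\frac{\omega_n(x)}{|z-x|}\,dx .$$

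Multiply the integrand by the two sides of

$$\big(|z^2-4n/N|+1/N\big)^{1/2}\le\omega_n(x)^{-1}+|z-x|+|2x|^{1/2}|z-x|^{1/2}.$$

Each of the three resulting integrals is $O(\ell)$. For the second, use $|x^2-4n/N|\ge(|x|-2\sqrt{n/N})^2$. For the third, use $|x|^{1/2}\omega_n(x)\le\big||x|-2\sqrt{n/N}\big|^{-1/2}$. ∎

**Proof of Lemma 3.** Write $AW'A=\sum_\mu w_\mu V_\mu$, summing over the retained coefficients. The noncommutative Khintchine inequality [14] states that for Hermitian matrices $M_\mu$, independent uniform signs $\epsilon_\mu$ and $p\ge2$,

$$\mathbb E\Big\|\sum_\mu\epsilon_\mu M_\mu\Big\|_p^p\le C_p\operatorname{Tr}\Big(\sum_\mu M_\mu^2\Big)^{p/2}.$$

We apply it to the centered part of $AW'A$ after symmetrization, using $\mathbb E\max_\mu|w_\mu|^p\prec N^{-p/2}$. For the mean we use (2) and the operator inequality $(\sum c_\mu V_\mu)^2\le(\sum c_\mu^2)\sum V_\mu^2$. The result is

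$$\mathbb E_P\|AW'A\|_p^p\prec N^{-p/2}\operatorname{Tr}\Big(\sum_\mu V_\mu^2\Big)^{p/2}.$$

Since $\|Ae_n\|^2=D_n$, we have $\sum V_\mu^2\le A\widetilde DA$. Here $\widetilde D$ is diagonal, with entries $D_n+2D_{n-1}+2D_{n+1}$ on the support of $W'$ and zero elsewhere, and $D_{-1}=D_N=0$.

The Araki–Lieb–Thirring inequality [15] gives $\operatorname{Tr}(A\widetilde DA)^{p/2}\le\operatorname{Tr}A^p\widetilde D^{p/2}$. Also $(A^p)_{nn}\le\eta^{1-p/2}D_n$. Hence

$$\mathbb E_P\|AW'A\|_p^p\prec N^{-p/2}\eta^{1-p/2}\sum_nD_n^{p/2+1},$$

where $n$ runs over the support of $W'$ and its neighbours.

Factoring $z^2-4n/N$ shows that its modulus is at least $\eta\max(|z|,2\sqrt{n/N})$. This is at least $\eta B_*$, where $B_*=|z|$ in general and $B_*=\max(|z|,B)$ under the support assumption. Lemma 2 now gives

$$\sum_nD_n^{p/2+1}\prec(\eta B_*)^{-(p-2)/4}\sum_n\frac1{|\operatorname{Re}z^2-4n/N|+1/N}\prec N(\eta B_*)^{-(p-2)/4}.$$

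Combining the last two displays gives the bound $g(B_*)^{p-2}$. ∎
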